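# Offline RL with an unknown symmetry: Augmentation generalizes where invariance cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry lets an offline reinforcement learning (RL) agent act in contexts that its data never visited. We determine what it costs not to know the symmetry. The agent receives $m$ candidate groups, each with at most $K$ orbits. One of them is a symmetry of the environment, and the others may be arbitrarily wrong. We prove that the minimax optimality gap from $n$ transitions per time step, under single-policy coverage $C$, is $\sqrt{C(K+\log m)/n}$, up to a factor $O(\sqrt{\log n})$. The rate does not depend on the number of states or contexts, and no model class or Bellman-complete value class is assumed. The learner that attains it uses data augmentation on whole transitions. We also prove that invariance is no substitute. Learners that use the groups only through their orbits, as consistency losses do, attain this rate for one candidate. With two candidates they need exponentially many episodes, and no number of independent transitions suffices for all state spaces.

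## 1 Introduction

An offline RL agent learns from logged transitions, and is often deployed in contexts that the log does not contain (Kirk et al., 2023). Pessimism keeps it from overrating poorly covered actions (Rashidinejad et al., 2021), but does not tell it how to carry knowledge into new contexts. Weltevrede et al. (2026) argue that this is the role of symmetry: a pessimistic value function should share the invariances of the optimal one. They recommend enforcing invariance with a consistency loss instead of training on augmented transitions. Their analysis takes the correct symmetry as given. They leave open the case of transformations that may be inconsistent with the environment, and note that their approach might otherwise be confined to symmetries known in advance.

In this paper, we show that the symmetry need not be known. With $m$ candidate groups, the optimal rate is that of a tabular problem with $K+\log m$ state-action pairs, where $K$ counts orbits. Ignorance of the symmetry therefore costs only its description length, and this cost is additive. The usual guarantees for pessimism do not give this result. Model-based guarantees (Uehara and Sun, 2022) need a small model class, whereas a symmetric model can have as many free parameters as there are states. Value-based guarantees (Xie et al., 2021) need a class that contains the value of every policy considered, whereas a policy built from a wrong group can have a value that is invariant under no candidate. We use a different consequence of symmetry: a correct group turns the dataset into a simulator, which can evaluate non-symmetric policies and expose the errors of wrong groups.

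This simulator depends on how a group acts on a state and its successor together. We prove that its orbits on single states are not enough. A learner that sees only these orbits fails with two candidates, horizon two, and data that cover every policy. When the data are complete episodes of length $H$, it needs $2^{\Omega(H)}$ of them, while augmentation needs $O(H^2\log H)$. In supervised learning, enforcing invariance is known to improve on augmentation (Lyle et al., 2020; Yang et al., 2023). In offline RL, one bit of uncertainty about the symmetry reverses this ordering.

## 2 Background

We consider a Markov decision process (MDP) with horizon $H$, finite action set $A$, and a finite but arbitrarily large state space $S=S_1\sqcup\dots\sqcup S_H\sqcup\{\bot\}$. Let $X_h=S_h\times A$ and $X=\bigcup_h X_h$. A pair $x=(s,a)$ produces an *outcome* $y=(r,s')\sim P(\cdot\mid x)$, where $s'$ lies in the next layer and $\bot$ is terminal. Rewards are nonnegative, and their sum from any state is at most $1$ almost surely.

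In a contextual MDP the context is part of the state. A test episode draws its starting state, and hence its context, from a distribution $p_0$. We write $p_0(V)=\mathbb E_{s\sim p_0}V(s)$. A policy $\pi$ has value function $V^\pi$ and return $J^\pi=p_0(V^\pi)$, and it visits $x$ with probability $d^\pi(x)$. Its optimality gap is $J^{\pi^*}-J^\pi$.

**Offline data.** A *dataset of size $n$* contains $n$ starting states drawn from $p_0$ and, for each layer $h$, $n$ transitions $(x,y)$ with $x\sim\mu_h$ and $y\sim P(\cdot\mid x)$. All draws are independent. The learner knows none of $P$, $p_0$ and $\mu_h$. We write $\mu(x)=\mu_h(x)$ for $x\in X_h$. Such a dataset can be extracted from $n(H+1)$ logged episodes by using each episode once.

**Symmetry groups.** A group $G$ is a group of permutations of $S$ that preserve the layers. It acts on pairs and outcomes by $g(s,a)=(gs,a)$ and $g(r,s')=(r,gs')$. It is a *symmetry* of the MDP if $y\sim P(\cdot\mid x)$ implies $gy\sim P(\cdot\mid gx)$ for all $x$ and all $g\in G$. In that case $Q^*$ is invariant, and so is some deterministic optimal policy (Ravindran and Barto, 2001).

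**Pessimism.** For a list $Y\in[0,1]^\nu$ and a level $\ell\ge0$, the *pessimistic mean* is

$$\Lambda_\ell(Y)=\min\Big\{\frac1\nu\sum_i q_iY_i\ :\ q_i>0,\ \ \sum_i q_i\le\nu,\ \ \sum_i\log q_i\ge-\ell\Big\}.$$

We set it to $0$ for the empty list. This is an empirical likelihood lower bound (Owen, 2001; Honda and Takemura, 2010).

### 2.1 Generalization through an unknown symmetry

**Definition 1 (Unknown-symmetry problem).** *The learner is given groups $G_1,\dots,G_m$, each with at most $K$ orbits on $X$. At least one of them is a symmetry of the MDP. Let $\Pi$ be the set of deterministic policies that are invariant under some $G_j$, and let $B=\bigcap_jG_j$. The coverage of a policy is*

$$C^\pi=\max_{x\in X}\frac{d^\pi(Bx)}{\mu(Bx)},\qquad\text{with }0/0=0.$$

The class $\Pi$ always contains an optimal policy. The coefficient $C^\pi$ is at least $1$, and at most the usual single-policy coefficient $\max_xd^\pi(x)/\mu(x)$. It can be constant even when no test context ever appears in the dataset.

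The group $B$ is the part of the symmetry that is certain, and coverage is required only modulo $B$. Coverage modulo the unknown true group would not suffice. To see this, suppose the data cover two states whose optimal actions differ, and two candidates each identify the test state with one of them. No amount of such data determines the right action.

**Data augmentation.** For each $j$, fix a representative of every $G_j$-orbit. For each $x$, fix $g^j_x\in G_j$ that maps the representative of its orbit to $x$. We require $g^j_{x'}\in Bg^j_x$ whenever $x'\in Bx$, which is achieved by choosing $g^j_x$ at one point of each $B$-orbit and translating by $B$. The *augmented outcomes* of a dataset $\mathcal D$ at $x$ form the list

$$\mathcal D^j(x)=\Big(g^j_x\,(g^j_{x_t})^{-1}y_t\ :\ (x_t,y_t)\in\mathcal D,\ x_t\in G_jx\Big).$$

**Example.** Consider a discretized version of the Rotational Reacher of Weltevrede et al. (2026), observed through a camera. A practitioner can list $q$ plausible transformations, such as rotations, reflections and recolorings. Some commute with the physics. Others do not: a reflection reverses the sense of the torques, and a recoloring may turn the goal into an obstacle. Every subset of the list generates a candidate group, so $m=2^q$.

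## 3 Theoretical analysis of unknown symmetries and generalization

Our learner lets every candidate evaluate every policy, at every level of pessimism. It then discards the evaluations that held-out data show to be too low. For $V:S\to[0,1]$, $x=(s,a)$ and $y=(r,s')$, write

$$Y_V(y)=\min\{1,r+V(s')\},\qquad \Delta_V(x,y)=Y_V(y)-V(s),\qquad \varphi(z)=z-z^2 .$$

For a confidence level $\delta\in(0,1)$, let

$$\beta=K\log(4n)+\log(10m/\delta).$$

**Definition 2 (Audited augmentation).** *Split a dataset of size $3n$ into datasets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. For each $\pi\in\Pi$, let $X^\pi$ be the set of pairs $(s,\pi(s))$, and proceed as follows.*

1. **Critics.** *Choose a candidate $j$ and a level $\ell_k\in\{0,\dots,n\}$ for each of its orbits $k$. Starting from $V(\bot)=0$, define backwards*
$$V(s)=\Lambda_{\ell_k}\big((Y_V(y))_{y\in\mathcal D_1^j(x)}\big),\qquad x=(s,\pi(s))\in k .$$
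*The critics of $\pi$ are the functions obtained from all such choices.*

2. **Bets.** *For each critic $V$, each candidate $i$ and each $x\in X^\pi$, let*
$$w_i(x)=\frac13\operatorname*{arg\,max}_{0\le w\le1/2}\ \sum_{y\in\mathcal D_2^i(x)}\varphi\big(w\Delta_V(x,y)\big),$$
*taking the smallest maximizer. Set $w_i=0$ outside $X^\pi$.*

3. **Audit.** *Accept $V$ if*
$$T(\pi,V)=\max_{i\le m}\sum_{(x,y)\in\mathcal D_3}\varphi\big(w_i(x)\Delta_V(x,y)\big)\le100\beta .$$

4. **Score.** *Let $\hat p_0$ be the empirical distribution of the starting states in $\mathcal D_3$. Let $\underline J(\pi)$ be the least value of $\hat p_0(V)$ over the accepted critics, or $0$ if there are none.*

*Output a policy $\hat\pi\in\Pi$ that maximizes $\underline J$.*

The learner never decides which group is correct. A critic that is too high does no harm, because the score is a minimum. A critic that is too low has positive temporal difference errors somewhere in the data. The correct group predicts where they occur, so its bets win and the critic is rejected.

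### 3.1 The cost of not knowing the symmetry

**Theorem 1.** *In every unknown-symmetry problem, with probability at least $1-\delta$, all $\pi\in\Pi$ satisfy*

$$J^\pi-124\sqrt{C^\pi\beta/n}\ \le\ \underline J(\pi)\ \le\ J^\pi+2\sqrt{\beta/n}.\tag{1}$$

*Consequently, for all $\pi\in\Pi$,*

$$J^\pi-J^{\hat\pi}\le126\sqrt{\frac{C^\pi\big(K\log(4n)+\log(10m/\delta)\big)}{n}} .$$

*The learner does not need to know $C^\pi$.*

*Proof sketch.* Under the correct group, $\mathcal D^j(x)$ is an i.i.d. sample from $P(\cdot\mid x)$, even if $x$ was never observed. The critics are generally not invariant, so making them pessimistic at every state would require a union bound over $S$. Instead, the concavity of $\Lambda_\ell$ reduces pessimism on average over an orbit to a statement about one scalar random variable. The levels needed in the different orbits then sum to $O(\beta)$, which gives $K+\log m$ in place of $K\log m$. The audit estimates a one-sided Bellman error normalized by the conditional second moment, and this error controls the return with no factor of $H$. The proof is in Appendix A.1. ∎

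Both terms of the bound are necessary.

**Theorem 2.** *There is a universal constant $c>0$ such that the following holds for all $H,m,n\ge1$, $K\ge6H$ and $C\ge2$. For every learner, there is an unknown-symmetry problem with at most $m$ candidates and an optimal $\pi^*\in\Pi$ with $C^{\pi^*}\le C$, in which the expected optimality gap from a dataset of size $n$ is at least*

$$c\min\Big\{1,\sqrt{C(K+\log m)/n}\Big\}.$$

The proof is a standard hypercube argument, given in Appendix A.2. Together with Theorem 1 at $\delta=1/(2n)$, it determines the minimax rate up to a factor $O(\sqrt{\log n})$.

### 3.2 The consequences of relying on invariance

**Definition 3 (Invariance-based learner).** *A learner is invariance-based if the law of its output depends on the candidate groups only through their partitions of $S$ into orbits.*

A uniformly drawn $g\in G$ sends $s$ to a uniform point of its orbit. The definition therefore includes consistency losses with uniformly drawn transformations, whether applied to actors, critics or hidden layers. It also includes averaging a network over the group, aggregating states, and transforming $s$ and $s'$ independently. Any form of pessimism and any validation procedure may be added.

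For $m=1$, the critics of Definition 2 are invariant, so the learner is itself invariance-based. Invariance thus attains the rate of Theorem 1 when the symmetry is known. This stops being true at $m=2$.

**Theorem 3.** *For every invariance-based learner, there is an unknown-symmetry problem of each of the following kinds, with $m=2$, in which its expected optimality gap is at least $1/24$.*

*(a) The dataset has any prescribed size $n$. The problem has $H=2$, $K=8$ and $|S|=O(n^2)$, and every policy has $C^\pi\le6$.*

*(b) The horizon is any $H\ge4$, and the data are $n\le2^{H-4}$ complete episodes of a Markov policy started from $p_0$. The problem has $K=2H+4$, and an optimal $\pi^*\in\Pi$ has $C^{\pi^*}\le4$.*

*Proof sketch.* Each state has a hidden color, which determines whether a lottery can end in a state whose payoff is never logged. One candidate identifies that state with a win, and the other identifies it with a loss. When states are seen only through their orbits, both candidates explain the data equally well. The proof is in Appendix A.3. ∎

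By Theorem 1, audited augmentation reaches any fixed accuracy with $O(1)$ transitions in case (a), and with $O(H^2\log H)$ episodes in case (b).

The construction also explains why Definition 1 asks for symmetric dynamics, whereas Weltevrede et al. (2026) ask for an invariant $Q^*$. If only $Q^*$ is invariant, the same lower bounds hold for all learners, even when the group is known.

### 3.3 Symmetries of unknown size and approximate symmetries

The candidates in our example have very different numbers of orbits. A bound on the coverage can replace the bound on $K$. Below, $c$ denotes a universal constant.

**Corollary 1.** *Let the candidates have arbitrary numbers of orbits, and let the learner be given $C\ge1$. There is a learner with the following guarantee. If some candidate is a symmetry with $K^*$ orbits, then with probability at least $1-\delta$, every deterministic $\pi$ that is invariant under it and has $C^\pi\le C$ satisfies*

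$$J^\pi-J^{\hat\pi}\le c\sqrt{C\big(K^*\log(4n)+\log(m/\delta)\big)/n}.$$

In the example, $K^*$ is the number of orbits of the group generated by the valid transformations. Each proposed transformation, however harmful, adds only a constant to $\log m$.

**Corollary 2.** *Suppose that some candidate is a symmetry of another MDP $\bar P$ on the same spaces, also with returns at most $1$, and that*

$$\sum_h\max_{x\in X_h}\chi^2\big(P(\cdot\mid x)\,\|\,\bar P(\cdot\mid x)\big)\le\zeta .$$

*Run Definition 2 at confidence level $\delta^2e^{-3n\zeta}$. With probability at least $1-\delta$, all $\pi\in\Pi$ satisfy $J^\pi-J^{\hat\pi}\le c\sqrt{C^\pi(\beta/n+\zeta)}$, where $\beta$ is evaluated at $\delta$.*

Both corollaries are proved in Appendix A.4.

The proofs also apply beyond groups, with $B$ taken to be trivial. A candidate may be any partition of $X$ into at most $K$ cells within layers, together with a permutation $g_x$ for each $x$. It counts as correct if the law of $g_x^{-1}y$ is constant on each cell. Likewise, $\Pi$ may be any finite class of deterministic policies if $m$ is replaced by $m|\Pi|$ in $\beta$. This covers local symmetries. With Corollary 2, it also covers large orbit spaces that can be cut into cells on which the dynamics vary little.

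## 4 Related works

**Symmetry in RL.** A known symmetry reduces an MDP to its quotient (Ravindran and Barto, 2001), where the optimal tabular offline rates apply (Li et al., 2024). Mazouz et al. (2026) quantify how symmetry reduces the sample complexity of RL. Angelotti et al. (2023) and S. Liu et al. (2026) propose methods for detecting symmetries in offline data, and Tahmasebi and Weber (2026) study symmetry discovery for system identification. To our knowledge, no earlier work gives a guarantee for offline policy optimization with an unknown symmetry that is independent of the number of states.

**Model selection in offline RL.** Jiang et al. (2015) and Lee et al. (2022) select among nested abstractions or function classes. Xie and Jiang (2021) select among value functions under a much stronger coverage condition, which the problems of Theorem 3 do not satisfy. Closest to our audit, P. Liu et al. (2025) check the values of one simulator using the backups of others. Their simulators are given, whereas ours are estimated and can be far from the truth in total variation.

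**Techniques.** Reusing outcomes across states goes back to relocatable action models (Leffler et al., 2007). Minimizing over the critics that pass a test is the principle of Xie et al. (2021). Our test follows the idea of testing by betting (Shafer, 2021), and Lemma 1 uses the link between confidence bounds and universal portfolios (Cover, 1991; Orabona and Jun, 2024).

**Lower bounds.** The hidden partition in Theorem 3 is due to Foster et al. (2022). Jia et al. (2024) and H. Liu et al. (2026) extend such constructions to episodes. Those results assume conditions on value functions. In ours, one partition consists of the orbits of an exact symmetry of the dynamics, and the problem is easy once the group actions are used. The separation resembles that of Sun et al. (2019) between model-based and model-free exploration.

## 5 Conclusion & limitations

An unknown symmetry costs an offline RL agent only an additive $\log m$ in its effective problem size, provided the agent applies the candidate transformations to whole transitions. Invariance alone suffices for a known symmetry, but cannot support a choice between two.

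These results are statistical. The learner enumerates exponentially many policies and critics, and we report no experiments. The rate is sharp for independent transitions in layered MDPs. Our reduction from episodes costs a factor of order $H$, and we do not claim that this factor, or the dependence on $\zeta$, is optimal. Finally, Theorem 3 is a worst-case statement. It does not conflict with the experiments of Weltevrede et al. (2026), in which the symmetry is known.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

We first state three lemmas, which are proved in Appendix A.5. Let

$$\varphi^+(z)=z-\tfrac12z^2,\qquad\varphi^-(z)=z-\tfrac32z^2,\qquad\text{so that}\quad\varphi^+(z)=3\varphi^-(z/3).\tag{2}$$

**Lemma 1.** *The pessimistic mean has the following properties.*

*(i) $\Lambda_\ell$ is concave, with values in $[0,1]$.*

*(ii) If $v=\Lambda_\ell(Y)$, then $\sum_i\varphi(w(Y_i-v))\le\ell$ for all $w\in[0,\frac12]$.*

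*(iii) Let $Y_1,\dots,Y_\nu$ be i.i.d. with mean $\bar y$. There is a function $W\ge1$ of the sample and of $\bar y$, with $\mathbb EW\le\nu+1$, such that $\Lambda_\ell(Y)\le\bar y$ whenever $\ell\ge\log W$.*

**Lemma 2.** *(i) Let $z_t\in[-\frac12,\frac12]$ be independent, and let $u>0$. With probability at least $1-2e^{-u}$,*

$$\sum_t\mathbb E\varphi^-(z_t)-5u\le\sum_t\varphi(z_t)\le\sum_t\mathbb E\varphi^+(z_t)+5u .$$

*(ii) Let $Y,Y_1,\dots,Y_\nu\in[0,1]$ be i.i.d., with $\nu\le n$. Let $Z\ge0$ be the least number such that, for all $w\in[0,\frac12]$ and $v\in[0,1]$,*

$$\nu\,\mathbb E\varphi^-(w(Y-v))-Z\le\sum_i\varphi(w(Y_i-v))\le\nu\,\mathbb E\varphi^+(w(Y-v))+Z .$$

*Then $\mathbb Ee^{Z/5}\le4n^2$.*

The one-sided Bellman error that the audit estimates is

$$\psi_V(x)=\max_{0\le w\le1/2}\mathbb E\big[\varphi^-(w\Delta_V)\mid x\big]\in[0,\tfrac16],\qquad\Psi(\pi,V)=\sum_{x\in X^\pi}\mu(x)\psi_V(x).$$

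**Lemma 3.** *For every deterministic $\pi$ and every $V:S\to[0,1]$ with $V(\bot)=0$,*

$$J^\pi-p_0(V)\le6\Big(\sum_xd^\pi(x)\psi_V(x)\Big)^{1/2}.$$

*Proof of Theorem 1.* Scores and returns lie in $[0,1]$, so (1) is trivial if $2\beta>n$. Assume $2\beta\le n$.

Each candidate has at most $|A|^{K/|A|}\le2^K$ invariant deterministic policies. Hence $|\Pi|\le m2^K$, and there are at most $m^22^K(n+1)^K\le m^2(4n)^K$ pairs $(\pi,V)$ of a policy and one of its critics. We will exclude seven events, each of probability at most $\delta/10$, using $e^{-\beta}=(4n)^{-K}\delta/(10m)$.

Let $G_j$ be a symmetry. In Steps 1 to 3, orbits are those of $G_j$, and $g_x=g_x^j$. Conditionally on the pairs $x_t$ of a dataset, the variables $\xi_t=g_{x_t}^{-1}y_t$ are independent, and the law of $\xi_t$ depends only on the orbit of $x_t$. Thus $\mathcal D^j(x)=(g_x\xi_t)_t$ is an i.i.d. sample from $P(\cdot\mid x)$, and the samples of different orbits are independent.

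Suppose that $V$ is fixed on the layer following an orbit $k$. For $x\in k$, let $Z_x$ be the variable of Lemma 2(ii) for the sample $(Y_V(y))_{y\in\mathcal D^j(x)}$. Let $Z_k=\sum_{x\in k}\mu(x)Z_x/\mu(k)$, with $Z_k=0$ if $\mu(k)=0$. The variables $Z_x$ within an orbit are dependent, but Jensen's inequality still gives

$$\mathbb Ee^{Z_k/5}\le4n^2.\tag{3}$$

**Step 1: Orbits with few samples.** Let $\nu_k$ be the number of transitions of a dataset that fall in orbit $k$. Call $k$ *thin* if $\nu_k\le n\mu(k)/2$.

By the Chernoff bound, a fixed union $I$ of orbits receives at most $n\mu(I)/2$ transitions with probability at most $e^{-n\mu(I)/8}$. Take a union bound over the at most $2^K$ sets $I$ with $n\mu(I)>8\beta$. Outside two excluded events, each of $\mathcal D_1$ and $\mathcal D_2$ satisfies

$$\sum_{k\text{ thin}}n\mu(k)\le8\beta.\tag{4}$$

**Step 2: Every policy has a pessimistic critic with small error.** Fix $\pi\in\Pi$, and condition on the pairs $x_t$ of $\mathcal D_1$. We build a critic $V$ from candidate $j$, choosing its levels backwards in time.

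Suppose that $V$ has been defined on layer $h+1$, using only outcomes from layers after $h$. For an orbit $k\subset X_h$ with $d^\pi(k)>0$ and $\nu_k>0$, let

$$\bar Y_k(\xi)=\sum_{x\in k}\frac{d^\pi(x)}{d^\pi(k)}\,Y_V(g_x\xi).$$

Let $W_k$ be the variable of Lemma 1(iii) for the sample $(\bar Y_k(\xi_t))_{x_t\in k}$. For the other orbits, let $W_k=1$. Choose $\ell_k=\lceil\log W_k\rceil$. By Lemma 1(i) and (iii),

$$\sum_{x=(s,a)\in k}\frac{d^\pi(x)}{d^\pi(k)}V(s)\ \le\ \Lambda_{\ell_k}\big((\bar Y_k(\xi_t))_t\big)\ \le\ \sum_{x\in k}\frac{d^\pi(x)}{d^\pi(k)}\mathbb E[Y_V\mid x].$$

Hence $\sum_{x\in k}d^\pi(x)\mathbb E[\Delta_V\mid x]\ge0$. This also holds if $d^\pi(k)=0$. It holds if $\nu_k=0$ as well, since then $V(s)=0$ for the states concerned. Summing over the orbits and telescoping,

$$J^\pi-p_0(V)=\sum_xd^\pi(x)\,\mathbb E[r+V(s')-V(s)\mid x]\ \ge\ \sum_xd^\pi(x)\,\mathbb E[\Delta_V\mid x]\ \ge0.\tag{5}$$

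Given the later layers, the pairs $(W_k,Z_k)$ of layer $h$ are independent. Taking conditional expectations layer by layer, Lemma 1(iii) and (3) give

$$\mathbb E\prod_kW_k\le(n+1)^K,\qquad\mathbb E\prod_ke^{Z_k/5}\le(4n^2)^K .$$

Apply Markov's inequality and a union bound over $\Pi$. Outside two more excluded events, every $\pi$ has $\sum_k\log W_k\le\beta$ and $\sum_kZ_k\le10\beta$. In particular $\sum_k\ell_k\le\beta+K\le2\beta\le n$, so $V$ is one of the critics of Definition 2.

For $x=(s,a)\in k\cap X^\pi$, use Lemma 1(ii) and the definition of $Z_x$ at $v=V(s)$. They give $\nu_k\psi_V(x)\le\ell_k+Z_x$. On thin orbits, use $\psi_V\le\frac16$ and (4) instead. Therefore

$$n\Psi(\pi,V)\le2\sum_k(\ell_k+Z_k)+\tfrac86\beta\le26\beta.\tag{6}$$

**Step 3: The audit measures the error.** Condition on $\mathcal D_1$, which fixes all critics. Now let $\nu_k$, $Z_x$ and $Z_k$ refer to $\mathcal D_2$. By (3), independence across orbits and a union bound, all pairs $(\pi,V)$ satisfy $\sum_kZ_k\le15\beta$ outside a fifth excluded event.

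Let $x\in X^\pi$ lie in an orbit $k$ that is not thin. The number $3w_j(x)$ maximizes the empirical sum in the definition of the bets. Using both inequalities that define $Z_x$,

$$\nu_k\,\mathbb E[\varphi^+(3w_j(x)\Delta_V)\mid x]\ \ge\ \max_{0\le w\le1/2}\sum_{y\in\mathcal D_2^j(x)}\varphi(w\Delta_V(x,y))-Z_x\ \ge\ \nu_k\psi_V(x)-2Z_x .$$

By (2), this says

$$\mathbb E[\varphi^-(w_j(x)\Delta_V)\mid x]\ge\frac{\psi_V(x)}3-\frac{2Z_x}{3\nu_k}.$$

On a thin orbit, $w_j\le\frac16$ shows that the left side is at least $-\frac5{24}\ge\frac13\psi_V(x)-\frac13$. Summing and using (4),

$$n\sum_x\mu(x)\,\mathbb E[\varphi^-(w_j(x)\Delta_V)\mid x]\ \ge\ \tfrac n3\Psi(\pi,V)-\tfrac43\cdot15\beta-\tfrac83\beta\ \ge\ \tfrac n3\Psi(\pi,V)-23\beta .$$

In the other direction, (2) shows that every candidate $i$, correct or not, satisfies

$$n\sum_x\mu(x)\,\mathbb E[\varphi^+(w_i(x)\Delta_V)\mid x]\le3n\Psi(\pi,V).$$

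Now condition on $\mathcal D_2$ as well. Apply Lemma 2(i) with $u=3\beta$ to the $nH$ independent transitions of $\mathcal D_3$, for each of the at most $m^3(4n)^K$ triples $(\pi,V,i)$. Outside a sixth excluded event, all pairs satisfy

$$\tfrac n3\Psi(\pi,V)-38\beta\ \le\ T(\pi,V)\ \le\ 3n\Psi(\pi,V)+15\beta.\tag{7}$$

**Step 4: Conclusion.** With probability at least $1-\delta$, the following three properties hold.

- **(P1)** Every $\pi\in\Pi$ has an accepted critic with $p_0(V)\le J^\pi$. Indeed, the critic of Step 2 satisfies (5), and has $T\le93\beta$ by (6) and (7).
- **(P2)** Every accepted critic has $n\Psi(\pi,V)\le414\beta$, by (7).
- **(P3)** Every critic has $|\hat p_0(V)-p_0(V)|\le\sqrt{\beta/n}$. This is Hoeffding's inequality with a union bound, and accounts for the seventh excluded event.

Properties (P1) and (P3) give the upper bound in (1).

For the lower bound, note that every policy in $\Pi$ is $B$-invariant. For any candidate, the augmented outcomes at two points of one $B$-orbit differ by an element of $B$. Backward induction then shows that every critic is $B$-invariant. Since $B\le G_j$ is a symmetry, $\psi_V$ is $B$-invariant too. Therefore

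$$\sum_xd^\pi(x)\psi_V(x)\le C^\pi\,\Psi(\pi,V).\tag{8}$$

By Lemma 3, (8) and (P2), every accepted critic satisfies

$$J^\pi-p_0(V)\le6\sqrt{414\,C^\pi\beta/n}\le123\sqrt{C^\pi\beta/n}.$$

With (P3), this proves the lower bound in (1). The last claim of the theorem follows from $\underline J(\hat\pi)\ge\underline J(\pi)$. ∎

### A.2 Proof of Theorem 2

Let $d=\max\{\lceil K/6\rceil,\lfloor\log_2m\rfloor\}$, so that $8d\ge K+\log m$. Let $\varepsilon=\frac1{10}\min\{1,\sqrt{Cd/n}\}$.

The first layer has $d$ states, on which $p_0$ is uniform, and the actions are $\{-1,0,1\}$. For $\theta\in\{-1,1\}^d$, action $a=\pm1$ in state $s$ pays a Bernoulli reward with mean $\frac12+a\theta_s\varepsilon$. Action $0$ pays nothing. Each later layer has one state and no reward.

The logged state in the first layer is uniform. Each of the actions $\pm1$ is logged with probability $1/C$, and action $0$ is logged otherwise. In later layers only action $0$ is logged. The optimal policy that plays $\theta_s$ and then $0$ has coverage at most $C$.

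If $d=\lceil K/6\rceil$, the only candidate is the trivial group, which has $3(d+H-1)\le K$ orbits. Otherwise there is one candidate for each sign pattern, namely the group of permutations of the first layer that preserve the pattern. These are $2^d\le m$ candidates, each with at most $3(H+1)\le K$ orbits. In both cases the list does not depend on $\theta$, and it contains a symmetry under which the optimal policy is invariant.

Changing one coordinate of $\theta$ changes the law of the data by a Kullback–Leibler divergence of at most

$$\frac{2n}{Cd}\cdot\frac{4\varepsilon^2}{1/4-\varepsilon^2}\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $\frac12$. For uniform $\theta$, the learner therefore fails to play $\theta_s$ in state $s$ with probability at least $\frac14$. Each such failure loses at least $2\varepsilon$, so the expected gap is at least $\varepsilon/2$ for some $\theta$. ∎

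### A.3 Proof of Theorem 3

**Two MDPs.** Let $N=2n+1$, and let $M$ be the least odd integer with $M\ge16HN^2$. The actions are $\{0,1\}$. For $h<H$, the layer $S_h$ is a copy of $\mathbb Z_M\times\{0,1\}$, and we call the second coordinate the *color*. The last layer is $S_H=\{+,-,?,\circ\}$.

Whenever a state in a layer $h<H$ is drawn, its first coordinate is uniform and independent of everything else. The starting color is $0$. In layers $h\le H-2$, action $1$ keeps the color and action $0$ redraws it uniformly.

In layer $H-1$, action $0$ leads to $\circ$, and action $1$ enters the following lottery.

| | color 0 | color 1 |
|---|---|---|
| $\mathcal M_1$ | $+$ with probability $\frac23$, otherwise $-$ | $?$ with probability $\frac23$, otherwise $-$ |
| $\mathcal M_2$ | $-$ with probability $\frac23$, otherwise $+$ | $?$ with probability $\frac23$, otherwise $+$ |

If the color is uniform, the result of the lottery is uniform on $\{+,-,?\}$ in both MDPs.

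Rewards are paid only for action $1$ in the last layer. They are $1$ at $+$, $0$ at $-$, and $\frac12$ at $\circ$. At $?$ the reward is $1$ in $\mathcal M_1$ and $0$ in $\mathcal M_2$. For either color, the lottery is thus worth $\frac23$ in $\mathcal M_1$ and $\frac13$ in $\mathcal M_2$, while the alternative is worth $\frac12$.

**Two groups.** Let $f_1$ flip every color and exchange $+$ with $?$. Let $f_2$ flip every color and exchange $-$ with $?$. On all layers $h<H$, let

$$t_1(u,b)=(u+1,b),\qquad t_2(u,b)=(u+(-1)^b,b),$$

and let $t_1,t_2$ fix $S_H$. Put $G_i=\langle f_i,t_i\rangle$.

Both generators of $G_i$ preserve the dynamics and rewards of $\mathcal M_i$, so $G_i$ is a symmetry of $\mathcal M_i$. Each group is transitive on every layer $h<H$ and has three orbits on $S_H$. Hence $K=2H+4$. Since $M$ is odd, $G_1\cap G_2$ is trivial, so there is no common symmetry to fall back on.

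**The data.** In case (a), $H=2$. Let $\mu_1$ be uniform on $S_1\times A$, and let $\mu_2$ be uniform on $\{+,-,\circ\}\times A$. No policy reaches $?$ from $p_0$, and every policy has $d^\pi\le6\mu$.

In case (b), the logging policy acts uniformly in layers $h<H$. In the last layer it plays $0$ at $?$ and $1$ elsewhere. Let $\pi^*$ play $1$ everywhere, except that in $\mathcal M_2$ it plays $0$ in layer $H-1$. This policy is optimal and invariant, keeps color $0$, and never reaches $?$. In each layer $h<H$, a logged episode has color $0$ with probability at least $\frac12$, and takes the action of $\pi^*$ with probability $\frac12$. It follows that $d^{\pi^*}\le4\mu$ in all layers, including the last.

**Hiding the colors.** Rename the states of each layer $h<H$ by an independent uniform permutation, and transform the MDPs, groups and data distributions accordingly. This leaves both orbit partitions unchanged. An invariance-based learner is therefore the same map from data to policies for every renaming and for both MDPs.

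Let $p_i$ be the probability that a test episode of the learned policy enters the lottery in $\mathcal M_i$, averaged over the renaming and the data. The average optimality gaps are at least $(1-p_1)/6$ in $\mathcal M_1$ and $p_2/6$ in $\mathcal M_2$.

Generate the data and then the test episode, revealing the renaming only as it is needed. At most $N$ states are drawn in each layer. Given the past and its own color, a state repeats an earlier one with probability at most $N/M$. Otherwise its name is uniform over the unused names, and this law is within total variation $N/(2M)$ of uniform. We can thus couple each experiment with an ideal one, in which all names are independent uniform draws that are independent of the colors. The coupling fails with probability at most $2HN^2/M\le\frac18$.

In the ideal experiments, colors affect the observations only through the lottery, and all logged rewards agree between the two MDPs. In case (a), the color before each logged lottery is uniform and independent of all other observations, so the two data laws coincide. In case (b), the same is true of each episode unless its first $H-2$ actions all equal $1$. The probability that this happens in some episode is at most $n2^{2-H}\le\frac14$. Given the data, the test episode up to its action in layer $H-1$ has the same law in both ideal experiments.

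Hence $|p_1-p_2|\le\frac18+\frac18+\frac14=\frac12$. The two average gaps sum to at least $\frac1{12}$, so some MDP and some renaming give an expected gap of at least $\frac1{24}$. ∎

Finally, consider the group of all permutations within the layers $h<H$. It has $2H+6$ orbits on $X$, does not depend on the renaming, and leaves $Q^*$ invariant in both MDPs. The argument above therefore applies to every learner that is given this one group. This proves the claim at the end of Section 3.2.

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Let $K$ range over $2,4,8,\dots$, up to the first value that bounds all the orbit counts. For each $K$, run Definition 2 on the candidates with at most $K$ orbits, using

$$\beta_K=K\log(4n)+\log(10mK/\delta).$$

This gives nested classes $\Pi_K$ and scores $\underline J_K$. Put $\varepsilon_K=124\sqrt{C\beta_K/n}$. Among the pairs $(\pi,K)$ with $\pi\in\Pi_K$, maximize

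$$F(\pi,K)=\min_{K'\ge K}\big\{\underline J_{K'}(\pi)+\varepsilon_{K'}\big\}-2\varepsilon_K ,$$

and output the policy of a maximizing pair.

Let $K_0\le2K^*$ be the first value with $K_0\ge K^*$. Since $\sum_K\delta/K\le\delta$, the bounds (1) hold for all $K'\ge K_0$ with probability at least $1-\delta$. Removing candidates can only enlarge $B$, so it cannot increase the coverage coefficient.

A policy $\pi$ as in the statement thus has $F(\pi,K_0)\ge J^\pi-2\varepsilon_{K_0}$. For any pair $(\pi',K)$, choosing $K'=\max\{K,K_0\}$ gives

$$F(\pi',K)\le J^{\pi'}+2\varepsilon_{K'}-2\varepsilon_K\le J^{\pi'}+2\varepsilon_{K_0}.$$

Hence $J^\pi-J^{\hat\pi}\le4\varepsilon_{K_0}$. ∎

*Proof of Corollary 2.* Let $\delta'=\delta^2e^{-3n\zeta}$. The corresponding parameter satisfies $\beta'\le2\beta+3n\zeta$. We may assume $2\beta'\le n$, since the claim is otherwise trivial.

Bars denote quantities under $\bar P$, with the same $p_0$ and $\mu$. The likelihood ratio of the dataset under $P$ with respect to $\bar P$ has second moment at most $e^{3n\zeta}$ under $\bar P$. By the Cauchy–Schwarz inequality, the barred versions of (P1) to (P3) fail under $P$ with probability at most $(\delta'e^{3n\zeta})^{1/2}=\delta$.

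For any policy, the two laws of an episode have Kullback–Leibler divergence at most $\zeta$. Thus $|J^\pi-\bar J^\pi|\le\sqrt\zeta$, and (P1) and (P3) give

$$\underline J(\pi)\le J^\pi+\sqrt{\beta'/n}+\sqrt\zeta .$$

Next, fix $x$, and let $\chi^2_x$ be the divergence at $x$. For $z=w\Delta_V$ with $w\in[0,\frac12]$, we have $|\varphi^-(z)|\le2|z|$. Therefore

$$\mathbb E\varphi^-(z)\le\bar{\mathbb E}\varphi^-(z)+2\sqrt{\chi^2_x\,\bar{\mathbb E}z^2}\le\bar{\mathbb E}\varphi^+(z)+\chi_x^2 .$$

By (2), $\psi_V(x)\le3\bar\psi_V(x)+\chi^2_x$. The function $\bar\psi_V$ is $B$-invariant, so

$$\sum_xd^\pi(x)\psi_V(x)\le3C^\pi\bar\Psi(\pi,V)+\zeta .$$

Lemma 3, applied under $P$, together with (P2) and (P3) now gives

$$\underline J(\pi)\ge J^\pi-6\sqrt{1242\,C^\pi\beta'/n+\zeta}-\sqrt{\beta'/n}.$$

The claim follows from $\underline J(\hat\pi)\ge\underline J(\pi)$. ∎

### A.5 Proofs of the lemmas

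*Proof of Lemma 1.* The case $\nu=0$ is trivial, so let $\nu\ge1$.

(i) The feasible set is compact, contains the all-ones vector, and does not depend on $Y$. So $\Lambda_\ell$ is a minimum of linear functions with values in $[0,1]$.

(ii) Let $q$ attain the minimum, and put $z_i=w(Y_i-v)\ge-\frac12$. Then

$$\varphi(z_i)\le\log(1+z_i)\le q_i(1+z_i)-1-\log q_i .$$

Moreover, $\sum_iq_i(1+z_i)=(1-wv)\sum_iq_i+w\nu v\le\nu$. Summing over $i$ proves the claim.

(iii) If $\bar y=0$, take $W=1$. Otherwise let

$$F(\lambda)=\prod_i\big(1-\lambda+\lambda Y_i/\bar y\big),\qquad W=\max_{\lambda\in[0,1]}F(\lambda)\ge1 .$$

Expanding the product gives $F(\lambda)=\sum_{t=0}^\nu\binom\nu t\lambda^t(1-\lambda)^{\nu-t}U_t$. Here $U_t$ is the average of all products of $t$ distinct ratios $Y_i/\bar y$. Each $U_t$ is nonnegative with mean $1$, so $\mathbb EW\le\sum_t\mathbb EU_t=\nu+1$.

Let $\lambda^*$ be a maximizer, and put $q_i=(1-\lambda^*+\lambda^*Y_i/\bar y)^{-1}$. These numbers are finite and positive because $W\ge1$, and $\sum_i\log q_i=-\log W$. The first-order condition for maximizing $\log F$ reads

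$$\sum_iq_i\big(1-\lambda+\lambda Y_i/\bar y\big)\le\nu\qquad\text{for all }\lambda\in[0,1].$$

Taking $\lambda=0$ shows that $q$ is feasible whenever $\ell\ge\log W$. Taking $\lambda=1$ shows that its objective value is at most $\bar y$. ∎

*Proof of Lemma 2.* For $|z|\le\frac12$ we have $|\varphi(z)|\le\frac32|z|$. Using $e^a\le1+a+a^2$ for $|a|\le1$,

$$\mathbb Ee^{\pm\varphi(z)/5}\le\exp\Big(\tfrac15\big(\pm\mathbb E\varphi(z)+\tfrac12\mathbb Ez^2\big)\Big).$$

By independence, each of the two differences

$$D^+=\sum_t\big(\varphi(z_t)-\mathbb E\varphi^+(z_t)\big),\qquad D^-=\sum_t\big(\mathbb E\varphi^-(z_t)-\varphi(z_t)\big)$$

satisfies $\mathbb Ee^{D^\pm/5}\le1$. Markov's inequality proves (i).

For (ii), cut $[0,\frac12]\times[0,1]$ into an $n\times n$ grid of equal rectangles. Moving $(w,v)$ to the center of its rectangle changes $w(Y-v)$ by at most $1/(2n)$. On $[-\frac12,\frac12]$, the function $\varphi$ is $2$-Lipschitz and $\varphi^\pm$ are $\frac52$-Lipschitz. So $D^\pm$ change by at most $\frac94$. Summing over both signs and all centers gives $\mathbb Ee^{Z/5}\le2n^2e^{9/20}\le4n^2$. ∎

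*Proof of Lemma 3.* Let $e(x)=\mathbb E[\Delta_V\mid x]$, write $e_+$ for its positive part, and put

$$\Gamma=\sum_xd^\pi(x)e_+(x),\qquad\Phi=\sum_xd^\pi(x)\psi_V(x).$$

First, let $D=(V^\pi-V)_+$. Since $r+V^\pi(s')\le1$ almost surely, we have $r+V^\pi(s')-Y_V(y)\le D(s')$. Thus $D(s)\le e_+(x)+\mathbb E[D(s')\mid x]$ for $x=(s,\pi(s))$. Iterating gives $J^\pi-p_0(V)\le\Gamma$.

Second, let $U=1-V$. Since $V(s')\le Y_V(y)\le1$, we have $0\le U(s)-\Delta_V\le U(s')$. Squaring gives

$$\Delta_V^2\le U(s')^2-U(s)^2+2U(s)\Delta_V .$$

Summing along an episode of $\pi$ and taking expectations yields

$$\sum_xd^\pi(x)\,\mathbb E[\Delta_V^2\mid x]\le1+2\Gamma .$$

Third, for every $w\in(0,\frac12]$, the definition of $\psi_V$ gives $e_+(x)\le\psi_V(x)/w+\frac32w\,\mathbb E[\Delta_V^2\mid x]$. Therefore

$$\Gamma\le\Phi/w+\tfrac32w+3w\Gamma .$$

If $0<\Phi\le\frac1{36}$, taking $w=\sqrt\Phi$ gives $\Gamma\le5\sqrt\Phi$. If $\Phi=0$, letting $w\to0$ gives $\Gamma=0$. If $\Phi>\frac1{36}$, the lemma holds because $J^\pi\le1<6\sqrt\Phi$. ∎
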